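\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Riv}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\td}{\tilde d}
\newcommand{\hd}{\hat d}
\newcommand{\diam}{\operatorname{diam}}

\title{The Minimax Query Complexity of\\ Nearest Neighbor Search Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Nearest Neighbor Search under Uncertainty (NNSU), distances are observed only through noisy samples. For $n$ points with expansion constant $c$, Mason, Tripathy and Nowak answer a query with probability $1-\delta$ from $O(c^{17}\log(n)\log(n/\delta)\kappa)$ samples, where $\kappa$ is the price of the noise. This paper determines the optimal rate. If the second nearest neighbor is at distance at least $\rho$ and trails the nearest by at least $\Delta\le\rho$, then for $c\ge6$ and $n\ge c^2$ the minimax expected number of samples is
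\[
\Theta\Big(c^2\log_c n+\Big(\frac{c^2}{\rho^2}+\frac{c}{\Delta^2}\Big)\log\frac1\delta\Big),
\]
with universal constants. The price of the noise is therefore additive, and it does not grow with the size of the dataset. Our algorithm uses a data structure that is itself learned from noisy samples. When given none of $c,\rho,\Delta$, it loses only a doubly logarithmic term. The lower bound holds even if every distance within the dataset is known exactly.
\end{abstract}

\section{Introduction}

Consider a client that must connect to the closest of $n$ servers. It can probe any server, but each probe reports the delay with a random error. One probe is enough to dismiss a server on another continent, while two servers in the same city may need thousands of probes to tell apart. The operator can measure delays between servers in advance, and would like each new client to send as few probes as possible. Mason, Tripathy and Nowak \cite{MTN21} formalized problems of this kind as follows.

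\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{NNSU - Problem Statement:} A set $\X$ of $n$ points lies in a metric space whose distances can be accessed only through unbiased noisy samples. Preprocess $\X$ so that, given a query point $q$, its nearest point in $\X$ is identified with probability at least $1-\delta$ from the smallest possible number of further samples.}}
\medskip

A natural approach is to follow a noiseless search and make each of its decisions reliable by resampling. This pays for a union bound over the whole search, and it spends samples on decisions that do not affect the answer. We show that neither cost is necessary. The number of additional samples needed because of noise is governed by the $O(c^2)$ points closest to the query.

\subsection{Related Work}

The closest work is \cite{MTN21}. Its main theorem states that, given a cover tree on $\X$, with probability $1-\delta$ the nearest neighbor is found in
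\begin{equation}\label{eq:old}
O\big(c^{17}\log(n)\log(n/\delta)\,\kappa\big)\ \text{ samples},\qquad \kappa=O\big(\max\{\Delta^{-2},d_{\min}^{-2}\}\big),
\end{equation}
up to doubly logarithmic factors. Here $d_{\min}$ is the smallest distance within $\X$. If $c$ is known, $\log(n/\delta)$ improves to $\log(c\log(n)/\delta)$. A remark there lowers $c^{17}$ to $c^7$ at the expense of the bound on $\kappa$. We know of no later improvement and of no matching lower bound. Other bandit methods for nearest neighbors either examine every data point for each query \cite{LBH19} or learn the nearest neighbor graph of a fixed set \cite{MTN19}.

With exact distances, search under bounded expansion began with Karger and Ruhl \cite{KR02} and continued with cover trees \cite{BKL06}. Elkin and Kurlin \cite{EK23} repaired a gap in the running time analysis of cover trees. None of our proofs depends on that analysis. The best dependence on $c$ that we know of in the literature belongs to an idealized sampling walk of Ruhl \cite{Ruhl03}, reviewed by Ding et al.\ \cite[Section 3.1]{DGGS26}. It takes $O(\log n)$ steps of $O(c^2\log\log c)$ distance evaluations each, and our search follows its outline. Lower bounds for exact oracles in terms of doubling dimension appear in \cite{KL05}.

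We also use several ideas from the bandit literature. Testing arms one at a time against slowly relaxing thresholds is due to Grossman and Moshkovitz \cite{GM16}, and its supermartingale analysis to Gong and Sellke \cite{GS23}. Our last stage is a version of exponential-gap elimination \cite{KKS13}, which is built on median elimination \cite{EMM06}. Bounds in expectation use the interleaving device of Chen and Li \cite{CL15}. Our preprocessing skips distances that the triangle inequality already determines well, as in Kerber and Nigmetov \cite{KN19}.

\subsection{Main Contributions}

We give an algorithm, \texttt{Sketch-Search}, that finds the nearest neighbor with probability $1-\delta$ in
\[
O\Big(c^2\log_c n+\Big(c^2+\frac{c^2}{\rho^2}+\frac{c}{\Delta^2}\Big)\log\frac1\delta\Big)
\]
samples, up to a doubly logarithmic term (Theorem~\ref{thm:main}). Compared with \eqref{eq:old}, the coefficient of $\Delta^{-2}$ falls from $c^{17}\log(n)\log(n/\delta)$ to $c\log(1/\delta)$, and $d_{\min}$ disappears. In expectation the term $c^2\log(1/\delta)$ can be dropped. We prove that each of the three remaining terms is necessary, which gives the minimax rate (Theorem~\ref{thm:minimax}).

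The data structure is learned from noisy samples, and its size is linear in $n$ for fixed $c$ (Lemma~\ref{lem:sketch} and Theorem~\ref{thm:build}). If only a cover tree is available, as in \cite{MTN21}, the search keeps its additive form and its dependence on $\Delta$, and the largest power of $c$ is $8$ (Theorem~\ref{thm:tree}).

\subsection{Notation}

Let $|\X|=n\ge2$ and $\Y=\X\cup\{q\}$. Balls $B(z,t)$ are closed and logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A call to the oracle $\Q(x,y)$ returns $d(x,y)$ plus independent, centered, $1$-subGaussian noise. So an average of $N$ calls exceeds $d(x,y)+u$ with probability at most $e^{-Nu^2/2}$, and likewise for the lower tail.

Write $d_x=d(q,x)$. The nearest neighbor $x_q$ is assumed unique. Set
\[
d_*=d_{x_q},\qquad \Delta_x=d_x-d_*,\qquad \rho=\min_{x\ne x_q}d_x,\qquad \Delta=\rho-d_*.
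\]
The \emph{rivals} of $x_q$ are the points of $\Riv=\{x\in\X\setminus\{x_q\}:d_x<2d_*\}$.

Fix $\delta\le1/2$. The failure probability is divided among distance scales $t>0$ by means of
\[
\ell(t)=\log\frac{1000}{\delta}+2\log\Big(2+\min_{s\in\A}\big|\log(t/s)\big|\Big),\qquad h(t)=\frac{\ell(t)}{t^2}.
\]
Thus $h(t)$ is the cost of resolving a distance to accuracy $t$. The set $\A$ consists of one or two positive \emph{anchors}, and the upper bounds hold for any choice of them. The default $\A=\{1\}$ uses no knowledge of the instance. For small $t$ it gives $h(t)=O(t^{-2}(\log\frac1\delta+\log\log\frac1t))$.

\section{Sampling Walks for Nearest Neighbor Search}

We first recall the geometry behind the method of \cite{KR02,Ruhl03}.

\begin{definition}
A finite set $S$ has expansion constant $c$ if $c$ is the least number $\ge2$ with $|S\cap B(z,2t)|\le c\,|S\cap B(z,t)|$ for all $z\in S$ and $t>0$.
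\end{definition}

As in \cite{MTN21}, $c$ denotes the expansion constant of $\Y$. Since $c\le n+1$, we have $\log_cn=\Omega(1)$. Our bounds increase with $c$, so they remain true with any upper bound in its place. A ball about $q$ of radius less than $d_*$ contains no point of $\Y$ other than $q$. Doubling its radius once or twice gives
\begin{equation}\label{eq:few}
|\Riv|<c,\qquad |\{x\in\X:d_x<4d_*\}|<c^2 .
\end{equation}

Suppose we hold a point $p$ with $d_p\le r$. Every point within $r$ of $q$ lies in $B(p,2r)$. A sampling walk draws points from this ball until it finds one that is noticeably closer to $q$, and then repeats. The ball need not be known exactly, and the following is enough.

\begin{definition}
A \emph{sketch} of $\X$ is a function $\td$ on $\X\times\X$ with $d\le\td\le\frac54d$.
\end{definition}

The set $\{x\in\X:\td(p,x)\le 5r/2\}$ contains $\X\cap B(q,r)$ and lies inside $B(q,7r/2)$. The radius $7r/2$ is exactly two doublings above $7r/8$. So if any point of this set is within $7r/8$ of $q$, then an $\Omega(c^{-2})$ fraction of its points are.

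\section{The \texttt{Sketch-Search} Algorithm for NNSU}

\subsection{Finding Nearest Neighbors with a Sketch}

Let $\theta=16/15$ and $r_i=\theta^i$. Algorithm~\ref{alg:search} maintains a candidate set $V$ and a scale $r_i$. In each \emph{phase} it asks \texttt{Find-Closer} for a point within $r_{i-1}$ of $q$. Line~3 uses the sketch to skip scales that exceed the radius of $V$. When no closer point is found, $V$ is passed to a best-arm routine, \texttt{Select}, given in Appendix~\ref{app:methods}.

\begin{algorithm}[ht]
\caption{\texttt{Sketch-Search}}\label{alg:search}
\begin{algorithmic}[1]
\Require Sketch $\td$, query point $q$, failure probability $\delta$
\State $V\gets\X$, \ $p\gets$ any point of $\X$, \ $i\gets\infty$
\While{$|V|\ge2$}
\State $i\gets\min\{i,\lceil\log_\theta\max_{x\in V}\td(p,x)\rceil\}$
\State $y\gets\texttt{Find-Closer}(V,r_i,\ell(r_i))$
\If{$y=\texttt{none}$} \Return $\texttt{Select}(V)$ \EndIf
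\State $p\gets y$, \ $i\gets i-1$
\State $V\gets\{x\in\X:\td(p,x)\le5r_i/2\}$
\EndWhile
\State \Return the point of $V$
\end{algorithmic}
\end{algorithm}

The delicate step is \texttt{Find-Closer}. To meet a close point with probability $1-\delta$, it may have to try about $c^2\log(1/\delta)$ points. Testing each of them at confidence $1-\delta$ would produce a factor $\log^2(1/\delta)$, and even a union bound over $c^2$ points would cost a factor $\log c$. Following \cite{GM16}, Algorithm~\ref{alg:closer} tests each point in stages of doubling length against slowly rising thresholds. A late rejection then requires two consecutive averages to disagree, which is unlikely whatever the true distance is.

\begin{algorithm}[ht]
\caption{\texttt{Find-Closer} \ ($K_0$ is a large universal constant)}\label{alg:closer}
\begin{algorithmic}[1]
\Require Set $V$ of size $v\ge2$, radius $r$, confidence level $\ell\ge1$
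\State $a\gets\max\{1,\,r^2,\,\ell/v\}$, \ $S\gets$ least integer $\ge1$ with $2^Sa\ge\ell+\log v$
\For{$\lceil\ell/a\rceil$ passes}
\For{$y\in V$, in a fresh uniformly random order}
\For{$s=1,\dots,S$}
\State $\hd_s\gets$ average of $\lceil K_02^sa/r^2\rceil$ fresh calls to $\Q(q,y)$
\If{$\hd_s>\tau_s:=\frac{7r}8+\frac r{32}\cdot\frac s{s+1}$} reject $y$ and end its test \EndIf
\EndFor
\If{$y$ was not rejected} \Return $y$ \EndIf
\EndFor
\EndFor
\State \Return \texttt{none}
\end{algorithmic}
\end{algorithm}

With infinitely many arms and a fixed budget, any such search loses a factor $(\log\log(1/\delta))^2$ \cite{GS23}. The entry $\ell/v$ in line~1 avoids this loss. It lengthens the first stage so that there are only $O(\log v)$ stages, however small $\delta$ is. At the fine scales where the noise is expensive, $v$ is polynomial in $c$, and the resulting overhead is absorbed by $c^2$.

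\subsection{Building a Sketch}

The sketch is the shortest-path metric of a weighted graph on $\X$. We start with one vertex and add the others by Algorithm~\ref{alg:insert}, in any order. The routine \texttt{Measure} of Appendix~\ref{app:methods} samples a pair until it has an upper estimate that is accurate to two percent.

\begin{algorithm}[ht]
\caption{\texttt{Sketch-Insert}}\label{alg:insert}
\begin{algorithmic}[1]
\Require Graph $G$ with shortest-path metric $d_G$, new point $x$
\State $U\gets$ vertex set of $G$
\While{$U\neq\emptyset$}
\State choose any $y\in U$ and set $w_y\gets\texttt{Measure}(x,y)$
\State remove from $U$ every $z$ with $d_G(y,z)\le0.08\,w_y$
\EndWhile
\State add $x$ to $G$, with an edge of weight $w_y$ to each chosen $y$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees of \texttt{Sketch-Search}}

We treat memory and accuracy first, then the cost of a query and its optimality, and then the cost of construction. As in \cite{MTN21}, cost is the number of oracle calls. All proofs are in Appendix~\ref{app:proofs}.

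\subsection{Memory and Accuracy}

Let $c_0$ be the expansion constant of $\X$ alone. Removing $q$ at most halves a ball centered in $\X$, so $c_0\le2c$.

\begin{lemma}\label{lem:sketch}
With probability at least $1-\delta$, inserting all of $\X$ produces a graph $G$ with $O(c_0^6n\log n)$ edges and $d\le d_G\le\frac65d$. From $G$ one can compute, with no further oracle calls, a sketch stored as a graph with $c_0^{O(1)}n$ edges.
\end{lemma}

This event does not involve $q$, so one sketch serves all queries.

\subsection{Query Time Complexity}

The effect of noise is measured by
\[
H=c^2\,h(\rho)+\sum_{x\in\Riv}h(\Delta_x)\ \le\ c^2\,h(\rho)+c\,h(\Delta).
\]

\begin{theorem}\label{thm:main}
Fix $\delta\le1/2$, a sketch of $\X$, and a query point $q$. The algorithm is not given $c$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, \texttt{Sketch-Search} returns $x_q$ and its number of oracle calls is
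\[
O\big(c^2\log_cn+c^2\log(1/\delta)+H\big).
\]
\item[(b)] Its interleaved version (Appendix~\ref{app:methods}) returns $x_q$ with probability at least $1-\delta$, and its expected number of oracle calls is $O(c^2\log_cn+H)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither $n$ nor $d_{\min}$ appears in $H$. Each of the fewer than $c$ rivals is charged according to its own gap. All other points together are charged $c^2h(\rho)$.
\end{remark}

\subsection{Optimality of the Query Time}

Let $\mathcal P(n,c,\rho_0,\Delta_0)$ be the class of instances $(\X,q)$ with $|\X|=n$, expansion constant of $\X\cup\{q\}$ at most $c$, $\rho\ge\rho_0$ and $\Delta\ge\Delta_0$.

\begin{theorem}\label{thm:minimax}
Let $c\ge6$, $n\ge c^2$, $0<\Delta_0\le\rho_0$ and $\delta\le1/4$. Put
\[
\Psi=c^2\log_cn+\Big(\frac{c^2}{\rho_0^2}+\frac c{\Delta_0^2}\Big)\log\frac1\delta .
\]
With $\A=\{\rho_0,\Delta_0\}$, interleaved \texttt{Sketch-Search} makes $O(\Psi)$ calls in expectation on every instance of $\mathcal P(n,c,\rho_0,\Delta_0)$.

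Conversely, suppose an algorithm errs with probability at most $\delta$ on every instance of this class under standard Gaussian noise. Then it makes $\Omega(\Psi)$ calls in expectation on some instance of the class. This holds even if it knows the parameters and the exact metric on $\X$.
\end{theorem}

\begin{remark}
An algorithm that succeeds within $T$ calls with probability $1-\delta$ can be stopped after $T$ calls, so $T=\Omega(\Psi)$. With these anchors, Theorem~\ref{thm:main}(a) is therefore also optimal whenever $\rho_0\le1$ or $\log(1/\delta)\le\log_cn$.
\end{remark}

The two noise terms have different causes. About $c$ points can be nearly tied with $x_q$. A further $\Omega(c^2)$ points can lie slightly more than twice as far away, placed so that no measurement of one helps to exclude another. Each of these must be excluded separately at confidence $1-\delta$.

\subsection{Build Time Complexity}

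\begin{theorem}\label{thm:build}
Let $s_x$ be the distance from $x$ to the closest other point of $\X$, and let $\Lambda=\log(n/\delta)+\log\log(e+1/d_{\min})$. With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:sketch} hold and the number of oracle calls made by the construction is
\[
O\Big(c_0^6\,n\log n+c_0^6\log(c_0)\,\Lambda\sum_{x\in\X}s_x^{-2}\Big).
\]
\end{theorem}

The noise is again additive. The construction in \cite{MTN21} compares distances with the exact thresholds $2^i$, so its cost grows without bound as a tested distance approaches one of them. A sketch needs no such comparison.

\subsection{Extension to Cover Trees}

The sketch is used only in lines 3 and 7 of Algorithm~\ref{alg:search}. A cover tree and some extra samples can do the same work. This improves \eqref{eq:old} on the same input, with $O(n)$ memory.

\begin{theorem}\label{thm:tree}
Fix $\delta\le1/2$, a cover tree on $\X$, and a query point $q$. There is a variant of \texttt{Sketch-Search}, using no sketch and no knowledge of $c$, that with probability at least $1-\delta$ returns $x_q$ after
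\[
O\Big(c^8\big(\log n+h(\rho)\big)+c^2\log(1/\delta)+\sum_{x\in\Riv}h(\Delta_x)\Big)
\]
oracle calls.
\end{theorem}

\section{Conclusion}

We have determined the minimax expected query complexity of NNSU up to universal constants. It is the sum of a search cost that does not depend on the noise and a statistical cost that does not depend on $n$.

Some questions remain. Without bounds on $\rho$ and $\Delta$, our guarantee carries a doubly logarithmic term. Some such term is unavoidable even for two arms \cite{JMNB14}, but we have not determined its best coefficient. For $\rho>1$ we have not shown that the term $c^2\log(1/\delta)$ in Theorem~\ref{thm:main}(a) is needed. We also do not know whether the optimal rate is possible with $O(n)$ memory in place of $c^{O(1)}n$. Finally, we have not tried to minimize the computation performed between oracle calls.

\begin{thebibliography}{99}\small
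\bibitem{BKL06} A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. \emph{ICML}, 2006.
\bibitem{CL15} L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem{DGGS26} X. Ding, R. Garg, Y. Gu, and Y. Sun. Parallel metric skip lists and nearest neighbor search. arXiv:2606.03129, 2026.
\bibitem{EK23} Y. Elkin and V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. \emph{ICML}, 2023.
\bibitem{EMM06} E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{GS23} X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
\bibitem{GM16} O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. \emph{FOCS}, 2016.
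\bibitem{GKL03} A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. \emph{FOCS}, 2003.
\bibitem{HM06} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{JMNB14} K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{KR02} D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. \emph{STOC}, 2002.
\bibitem{KKS13} Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
\bibitem{KCG16} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem{KN19} M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.
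\bibitem{KL05} R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. \emph{Theoret. Comput. Sci.}, 348, 2005.
\bibitem{LBH19} D. LeJeune, R. Baraniuk, and R. Heckel. Adaptive estimation for approximate $k$-nearest-neighbor computations. arXiv:1902.09465, 2019.
\bibitem{MTN19} B. Mason, A. Tripathy, and R. Nowak. Learning nearest neighbor graphs from noisy distance samples. \emph{NeurIPS}, 2019.
\bibitem{MTN21} B. Mason, A. Tripathy, and R. Nowak. Nearest neighbor search under uncertainty. \emph{UAI}, 2021. arXiv:2103.05057.
\bibitem{Ruhl03} M. Ruhl. \emph{Efficient Algorithms for New Computational Models}. PhD thesis, MIT, 2003.
\end{thebibliography}

\appendix

\section{Additional Methods and Pseudocode}\label{app:methods}

We first record some properties of $\ell$ and $h$. We have $\ell\ge8$ and $|\ell(t)-\ell(t')|\le|\log(t/t')|$. Hence $h$ is a continuous decreasing bijection of $(0,\infty)$, and for all $t,\lambda>0$,
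\begin{equation}\label{eq:h}
h(\lambda t)\le(1+|\log\lambda|)\lambda^{-2}h(t),\qquad 3h(t)\le h(t/2)\le5h(t).
\end{equation}
Comparing a sum with an integral for each anchor gives, for all $t>0$ and $\beta\ge16/15$,
\begin{equation}\label{eq:budget}
\sum_{i\in\mathbb Z}e^{-\ell(t\beta^i)}\le\frac{2\delta}{1000}\Big(\frac12+\frac1{\log\beta}\Big)\le0.032\,\delta .
\end{equation}

\paragraph{\texttt{Median-Elimination}$(V,\epsilon,\ell)$.}
Let $\epsilon_s=\frac\epsilon4(\frac34)^{s-1}$. In stage $s=1,2,\dots$, average $\lceil8(\ell+2s)/\epsilon_s^2\rceil$ fresh calls to $\Q(q,x)$ for each surviving $x$. Keep the half, rounded up, with the smallest averages. Stop when one point remains, and return it.

\paragraph{\texttt{Select}$(V)$.}
Let $\gamma_0$ solve $h(\gamma_0)=1$, and let $\gamma_j=2^{-j}\gamma_0$. While $|V|\ge2$, perform rounds $j=0,1,\dots$ as follows, and then return the remaining point.
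\begin{enumerate}
\item Set $z\gets\texttt{Median-Elimination}(V,\gamma_j,\ell(\gamma_j))$.
\item For each $x\in V$, let $\hd_x$ be the average of $\lceil2h(\gamma_j)\rceil$ fresh calls to $\Q(q,x)$.
\item Delete from $V$ every $x$ with $\hd_x>\hd_z+2\gamma_j$.
\end{enumerate}

\paragraph{\texttt{Measure}$(x,y)$.}
For $s=0,1,\dots$, let $\hd_s$ be the average of $2^s$ fresh calls to $\Q(x,y)$, and let $u_s=\sqrt{2^{1-s}\log(4n^2(s+1)^2/\delta)}$. At the first $s$ with $\hd_s\ge101u_s$, return $\hd_s+u_s$.

\paragraph{Interleaving.}
Run independent copies $k=1,2,\dots$ of \texttt{Sketch-Search}, where copy $k$ has failure probability $\delta2^{-k}$. The $t$-th oracle call belongs to copy $k$ if $2^{k-1}$ is the largest power of two dividing $t$. Return the answer of the first copy to halt.

\section{Proofs}\label{app:proofs}

\subsection{Memory, Accuracy, and Build Time}

\begin{proof}[Proof of Lemma~\ref{lem:sketch} and Theorem~\ref{thm:build}]
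\emph{Measurements.} Each pair is measured at most once. By a union bound over pairs and over $s$, with probability at least $1-\delta$ every average in \texttt{Measure} is within $u_s$ of its mean. We work on this event.

Consider a pair at distance $t$. When the routine stops we have $t\ge100u_s$, so its output lies in $[t,1.02t]$. It stops at the latest when $u_s\le t/102$. It therefore makes $O(1+\Lambda/t^2)$ calls.

\emph{Accuracy.} Edge weights are at least the true distances, so $d_G\ge d$ at all times. Suppose that $z$ is removed on account of $y$ while $x$ is inserted. Afterwards $d_G(x,z)\le1.08w_y$, whereas
\[
d(x,z)\ge w_y/1.02-0.08w_y\ge0.9w_y .
\]
So $d_G(x,z)\le\frac65d(x,z)$. Insertions never increase a shortest-path distance. Hence $d_G\le\frac65d$ at all times.

\emph{Number of edges.} Fix $x$ and let $F$ be the set of points chosen during its insertion. Put $t_y=d(x,y)$, $\eta=2/63$, $B_y=\X\cap B(y,\eta t_y)$, and $\mu(t)=|\X\cap B(x,t)|$.

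The sets $B_y$, $y\in F$, are disjoint. Indeed, let $y'$ be chosen after $y$ and put $D=d(y,y')$. Then $\frac65D\ge d_G(y,y')>0.08t_y$, so $t_y<15D$. Therefore $\eta(t_y+t_{y'})\le\eta(2t_y+D)<31\eta D<D$.

Since $2+\eta=2^6\eta$, the ball $B(x,(1+\eta)t_y)$ lies in $B(y,2^6\eta t_y)$. So every $z\in B_y$ satisfies $\mu(d(x,z))\le c_0^6|B_y|$, and
\begin{equation}\label{eq:charge}
1\le c_0^6\sum_{z\in B_y}\frac1{\mu(d(x,z))}.
\end{equation}
The $k$-th closest point $z$ to $x$, counting $x$ itself, has $\mu(d(x,z))\ge k$. Summing \eqref{eq:charge} over $F$ gives $|F|\le c_0^6(1+\log n)$.

\emph{Number of calls.} If $t_y\in(t,2t]$, then $d(x,z)\in(t/2,4t]$ for all $z\in B_y$. By \eqref{eq:charge}, the number of such $y\in F$ is at most $c_0^6\log(\mu(4t)/\mu(t/2))\le3c_0^6\log c_0$. Since $t_y\ge s_x$, summing over dyadic ranges gives $\sum_{y\in F}t_y^{-2}=O(c_0^6\log(c_0)s_x^{-2})$. Adding the costs $O(1+\Lambda/t_y^2)$ over $y$ and $x$ proves Theorem~\ref{thm:build}.

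\emph{Sparsification.} By Lemma~\ref{ext:spanner}, $(\X,d)$ has doubling constant $c_0^{O(1)}$. The same is true of $(\X,d_G)$, because $d\le d_G\le\frac65d$. The same lemma provides a graph with $c_0^{O(1)}n$ edges whose shortest-path metric lies between $d_G$ and $1.04\,d_G$. This metric is a sketch, since $1.04\cdot1.2<1.25$.
\end{proof}

\subsection{Query Time Complexity}

We analyze the two sampling routines, then the geometry of the phases, and then combine them.

\begin{lemma}\label{lem:closer}
Consider $\texttt{Find-Closer}(V,r,\ell)$. Let $M=|\{y\in V:d_y\le7r/8\}|$ and $g=v/\max\{1,M\}$. There is a random variable $W\ge0$, determined by the run, with $\P(W>t)\le e^{-t}$ for all $t\geq 0$ and with $W=0$ if $M=0$, such that the following hold together with probability at least $1-4e^{-\ell}$.
\begin{enumerate}
\item[(i)] If a point $y$ is returned, then $d_y\le15r/16$.
\item[(ii)] If \texttt{none} is returned, then $M=0$.
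\item[(iii)] The number of calls is $O\big(g(1+W)+(g+\log^4v)\,\ell/r^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ell/a\le v$, there are at most $v^2$ tests, and $S\le2+\log_2v$. Call stage $s$ of a test of $y$ \emph{inaccurate} if
\[
|\hd_s-d_y|>\frac r{64(s+1)(s+2)} .
\]
As $(s+1)(s+2)\le6s^2$, this has probability at most $2\exp(-K_0a2^s/(72\cdot64^2s^4))$. We have $a\ge1$ and $\inf_{s\ge1}2^s/s^5>0$. So we can fix a universal $K_0\ge4096$ for which
\begin{equation}\label{eq:wild}
\P(\text{stage $s$ is inaccurate})\le8^{-s}\exp\big(-a-2a2^s/s^4\big).
\end{equation}

\emph{Correctness.} We have $\tau_S<29r/32$. A point with $d_y>15r/16$ therefore passes stage $S$ with probability at most $\exp(-K_02^Sa/2048)\le e^{-2\ell}v^{-2}$. Thus (i) fails with probability at most $e^{-\ell}$.

Call $y$ \emph{near} if $d_y\le7r/8$. Since $\tau_s\ge7r/8+r/64$, a near point can be rejected only at an inaccurate stage. By \eqref{eq:wild}, a test rejects it with probability at most $e^{-a}\le1/2$. There are $\lceil\ell/a\rceil$ passes, so (ii) fails with probability at most $e^{-\ell}$.

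\emph{Cost in terms of the number of tests.} Let $J\ge1$ be the number of tests performed. Since $a/r^2\ge1$, a test that ends at stage $s$ makes $O(2^sa/r^2)$ calls. Put $\xi_j=2^s$ if test $j$ rejects at a stage $s\ge2$, and $\xi_j=0$ otherwise. Such a rejection implies
\[
\hd_s-\hd_{s-1}>\tau_s-\tau_{s-1}=\frac r{32s(s+1)},
\]
so stage $s-1$ or stage $s$ is inaccurate. Let $\lambda=a/S^4$. By \eqref{eq:wild}, this event has probability at most $9\cdot8^{-s}e^{-\lambda2^s}$, whichever point is being tested. Using $e^u-1\le ue^u$, we obtain
\[
\E[e^{\lambda\xi_j}\mid\text{past}]\le1+9\lambda\sum_{s\ge2}4^{-s}\le e^\lambda .
\]
Hence $\exp(\lambda\sum_{j\le k}(\xi_j-1))$ is a supermartingale in $k$, and $J$ is a bounded stopping time. By optional stopping and Markov's inequality, $\sum_{j\le J}\xi_j\le J+S^4\ell/a$ except with probability $e^{-\ell}$.

At most one test accepts, and $2^Sa\le2\max\{a,\ell+\log v\}$. The total number of calls is therefore
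\[
O\big(Ja/r^2+\ell\log^4(v)/r^2\big).
\]

\emph{The number of tests.} It remains to bound $Ja/r^2$. If $M=0$, then $g=v$ and $J\le v\lceil\ell/a\rceil$. Since $a\le\ell+r^2$, this gives $Ja/r^2\le g(1+2\ell/r^2)$.

Now let $M\ge1$. Give near points weight $1/2$ and all other points weight $1$, so the mean weight is $1-1/(2g)$. Given the random orders, the first $k$ tests all reject with probability at most the product of their weights. By Maclaurin's inequality, the expected product over a uniformly random $j$-subset of $V$ is at most $(1-1/(2g))^j$. Different passes use independent orders, so $\P(J>k)\le e^{-k/(2g)}$ for every integer $k\ge0$. Thus $W=(J-1)/(2g)$ has the required tail. There are three cases.
\begin{itemize}
\item If $a=r^2$, then $Ja/r^2=1+2gW$.
\item If $a=1$, then $W\le\ell$ except with probability $e^{-\ell}$, and this gives $Ja\le3g\ell$.
\item If $a=\ell/v$, then more than $\lceil g\rceil$ passes are begun with probability at most $e^{-aM\lceil g\rceil}\le e^{-\ell}$. Otherwise $Ja\le v\lceil g\rceil a\le2g\ell$.
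\end{itemize}
In each case (iii) follows. We have excluded at most four events, each of probability at most $e^{-\ell}$.
\end{proof}

The next two lemmas adapt \cite{EMM06} and \cite{KKS13}. We include proofs because our gaps may be much larger than the noise, and a point with a very large gap must then cost only $O(1)$ calls.

\begin{lemma}\label{lem:median}
For $\ell\ge1$, $\texttt{Median-Elimination}(V,\epsilon,\ell)$ makes $O(|V|(1+\ell/\epsilon^2))$ calls. With probability at least $1-e^{-\ell}$ it returns $z$ with $d_z\le\min_{x\in V}d_x+\epsilon$.
\end{lemma}

\begin{proof}
If stage $s$ takes place, it has at most $4|V|2^{-s}$ points. The cost bound follows because $\sum_ss(8/9)^s<\infty$.

Let $b$ be a closest survivor at the start of stage $s$, and put $\pi=e^{-\ell-2s}$. The average of $b$ exceeds $d_b+\epsilon_s/2$ with probability at most $\pi$. A point with $d_x>d_b+\epsilon_s$ has average at most $d_b+\epsilon_s/2$ with probability at most $\pi$. By Markov's inequality, points of the latter kind with such a low average make up at least half of the survivors with probability at most $2\pi$. Outside these two events, a point with $d_x\le d_b+\epsilon_s$ is kept. Finally, $\sum_s\epsilon_s=\epsilon$ and $\sum_s3e^{-\ell-2s}\le e^{-\ell}$.
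\end{proof}

\begin{lemma}\label{lem:select}
Let $x_q\in V$. With probability at least $1-0.4\delta$, $\texttt{Select}(V)$ returns $x_q$ after $O\big(\sum_{x\in V\setminus\{x_q\}}(1+h(\Delta_x))\big)$ calls.
\end{lemma}

\begin{proof}
Call round $j$ \emph{good} if $d_z\le d_*+\gamma_j$, $|\hd_z-d_z|\le\gamma_j$, and $\hd_{x_q}\le d_*+\gamma_j$. A good round keeps $x_q$, since $\hd_{x_q}\le d_z+\gamma_j\le\hd_z+2\gamma_j$. If $x_q$ is present, round $j$ is good except with probability $4e^{-\ell(\gamma_j)}$. By \eqref{eq:budget}, all rounds are good except with probability $0.128\delta$.

Since $h(\gamma_j)\ge1$ and at least two points are present, round $j$ costs $O(h(\gamma_j))$ for each present point other than $x_q$. For $x\ne x_q$, let $j_x$ be the first $j\geq 0$ with $5\gamma_j<\Delta_x$, and put $b_x=h(\gamma_{j_x})$. Either $j_x=0$ or $\gamma_{j_x}\ge\Delta_x/10$. So \eqref{eq:h} gives $b_x=O(1+h(\Delta_x))$ and $\sum_{j\le j_x}h(\gamma_j)\le2b_x$.

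If $x$ survives a good round $j\ge j_x$, then $\hd_x\le\hd_z+2\gamma_j\le d_*+4\gamma_j<d_x-\gamma_j$. This has conditional probability at most $e^{-\ell(\gamma_j)}\le\delta/1000$. Let $Z$ be the sum of $h(\gamma_j)$ over pairs $(x,j)$ such that $x\neq x_q$, $j>j_x$, $x$ is present in round $j$, and all earlier rounds were good. By \eqref{eq:h},
\[
\E Z\le\sum_xb_x\sum_{k\ge1}(5\delta/1000)^k\le\frac\delta4\sum_xb_x .
\]
So $Z\le\sum_xb_x$ except with probability $\delta/4$. When this holds and all rounds are good, the routine halts with $x_q$ after $O(\sum_xb_x)$ calls.
\end{proof}

We turn to the geometry. Let $m(t)=|\X\cap B(q,t)|$, and define
\[
I=\Big\{i\in\mathbb Z:\ \rho\le\tfrac72r_i\ \text{ and }\ \tfrac1{10}r_i\le d_x\le\tfrac72r_i\text{ for some }x\in\X\Big\},\qquad
g_i=\frac{m(7r_i/2)}{\max\{1,m(7r_i/8)\}} .
\]
Both depend on the instance alone.

\begin{lemma}\label{lem:geometry}
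We have $|I|=O(c\log n)$, \ $1\le g_i\le2c^2$ for $i\in I$, \ and $\sum_{i\in I}g_i=O(c^2\log_cn)$.
\end{lemma}

\begin{proof}
The first claim sharpens a growth argument from \cite{BKL06,EK23}. Let $\nu(t)=|\Y\cap B(q,t)|$. Suppose some $y\in\X$ has $t=d_y\in(2^j,2^{j+1}]$. The ball $B(y,2t/3)$ lies in $B(q,2t)$ and is disjoint from $B(q,t/4)$, while $B(y,4t/3)$ contains $B(q,t/4)$. Hence $\nu(2t)\ge(1+1/c)\nu(t/4)$, and so
\[
\nu(2^{j+2})\ge(1+1/c)\,\nu(2^{j-2}).
\]
Since $\sum_{j\in\mathbb Z}\log(\nu(2^{j+2})/\nu(2^{j-2}))\le4\log(n+1)$, there are $O(c\log n)$ such $j$. Each accounts for $O(1)$ members of $I$.

Next, $m(4t)\le\nu(4t)\le c^2(1+m(t))$, which gives $g_i\le2c^2$. For $i\in I$ the numerator of $g_i$ is positive, so $g_i\ge1$. Convexity of the exponential on $[0,\log(2c^2)]$ now yields
\[
g_i\le1+\frac{2c^2}{\log(2c^2)}\log g_i .
\]
Let $\phi(t)=\log\max\{1,m(t)\}$. Since $\theta^{22}>4$, we have $\log g_i\le\phi(7r_{i+22}/8)-\phi(7r_i/8)$. These differences are nonnegative, and their sum over $\mathbb Z$ is at most $22\log n$. So $\sum_{i\in I}g_i\le|I|+O(c^2\log_cn)$. Finally, $c\log n\le c^2\log_cn$.
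\end{proof}

Say that a call to \texttt{Find-Closer} or \texttt{Select} \emph{succeeds} if the conclusions of Lemma~\ref{lem:closer} or Lemma~\ref{lem:select}, respectively, hold for it.

\begin{lemma}\label{lem:invariants}
Suppose all earlier calls to \texttt{Find-Closer} have succeeded. If Algorithm~\ref{alg:search} reaches line 8, it returns $x_q$. If it reaches line 4, then with $r=r_i$:
\begin{enumerate}
\item[(I1)] $V$ contains $x_q$ and every $x\in\X$ with $d_x\le r$;
\item[(I2)] $d_x\le\max\{r,d_*\}+5r/2$ for all $x\in V$;
\item[(I3)] $\diam V\ge r/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially $V=\X$. Every later $V$ is formed in line 7 at a radius $r'$ with $d_p\le r'$, by Lemma~\ref{lem:closer}(i). Any $x$ with $d_x\le r'$, and in particular $x_q$, then has $\td(p,x)\le\frac54\cdot2r'$ and belongs to $V$. Line 3 can only lower the radius. This proves (I1) and the claim about line 8.

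Let $R=\max_{x\in V}\td(p,x)$. If $i=\lceil\log_\theta R\rceil$ after line 3, then $V\subset B(p,r)$. Since $x_q\in V$, this gives $d_x\le d_*+2r$ on $V$. Otherwise line 3 left $i$ unchanged, so $d_p\le r$ and $d_x\le r+5r/2$ on $V$. This proves (I2). In both cases $r<\theta R$, so $\diam V\ge\frac45R>\frac34r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\G$ be the event that all calls to \texttt{Find-Closer} and \texttt{Select} succeed. The index $i$ strictly decreases from phase to phase. So Lemmas~\ref{lem:closer}, \ref{lem:select}, \ref{lem:invariants} and \eqref{eq:budget} give $\P(\G^c)\le0.128\delta+0.4\delta$. We bound the cost on $\G$.

\emph{Phases with $r_i\ge d_*$.} By (I2), $V\subset B(q,7r_i/2)$. Since $|V|\ge2$, we have $\rho\le7r_i/2$. By (I3), some $x\in V$ has $d_x\ge r_i/10$. Hence $i\in I$. By (I1), the quantity $g$ of Lemma~\ref{lem:closer} is at most $g_i$.

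Put $\lambda_i=7r_i/(2\rho)\ge1$. The ball $B(q,\rho/2)$ contains at most two points of $\Y$, so $|V|\le2c^{\lceil\log_2(2\lambda_i)\rceil}$. Using \eqref{eq:h} and $\log^4c=O(c^2)$, we get
\[
(g_i+\log^4|V|)\,h(r_i)=O\big(c^2h(\rho)\,(1+\log\lambda_i)^5\lambda_i^{-2}\big).
\]
The $\lambda_i$ are distinct terms of a geometric progression of ratio $\theta$, so these bounds sum to $O(c^2h(\rho))$.

For $i\in I$, let $W_i$ be the variable $W$ of the phase with index $i$, and let $W_i=0$ if there is no such phase. By Lemmas~\ref{lem:closer} and~\ref{lem:geometry}, the phases with $r_i\ge d_*$ together cost
\[
O\Big(c^2\log_cn+c^2h(\rho)+\sum_{i\in I}g_iW_i\Big).
\]

\emph{A phase with $r_i<d_*$.} By Lemma~\ref{lem:closer}(i), such a phase returns \texttt{none}, so it is the last. In particular the loop terminates. This phase has $M=0$ and costs $O(|V|(1+h(r_i)))$. By (I2), every $x\in V$ has $\Delta_x\le5r_i/2$, so $h(r_i)=O(h(\Delta_x))$ for $x\ne x_q$. Its cost is therefore within a constant factor of the bound of Lemma~\ref{lem:select} for the same set $V$.

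\emph{The call to \texttt{Select}.} If \texttt{Select} is called, the last phase had $M=0$. Since $x_q\in V$, this means $r_i<8d_*/7$. By (I2), all $x\in V$ satisfy $d_x<\frac87d_*+\frac{20}7d_*=4d_*$. So $|V|<c^2$ by \eqref{eq:few}. A point $x\ne x_q$ outside $\Riv$ has $\Delta_x\ge d_x/2\ge\rho/2$. Hence
\[
\sum_{x\in V\setminus\{x_q\}}(1+h(\Delta_x))\le c^2+c^2h(\rho/2)+\sum_{x\in\Riv}h(\Delta_x)=O(c^2+H).
\]

We conclude that on $\G$ the output is $x_q$, and the number of calls satisfies
\begin{equation}\label{eq:total}
T=O\Big(c^2\log_cn+H+\sum_{i\in I}g_iW_i\Big).
\end{equation}

\emph{Part (a).} Reveal the phases in decreasing order of $i$. Given the past, $\P(W_i>t)\le e^{-t}$. So for $0\le s\le1/2$, the conditional mean of $e^{sW_i}$ is at most $1/(1-s)\le e^{2s}$. Take $s=g_i/(4c^2)$, multiply over $i\in I$, and apply Markov's inequality. Except with probability $\delta/4$,
\[
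\sum_{i\in I}g_iW_i\le2\sum_{i\in I}g_i+4c^2\log(4/\delta).
\]
With \eqref{eq:total} and Lemma~\ref{lem:geometry}, this proves (a). The total failure probability is at most $0.78\delta$.

\emph{Part (b).} Let $\Gamma=c^2\log_cn+H$. Since $\E W_i\le1$, \eqref{eq:total} gives $\E[T\mathbf 1_\G]=O(\Gamma)$. Write $\G_k$ and $T_k$ for the event and the cost of copy $k$ when run alone. Replacing $\delta$ by $\delta2^{-k}$ multiplies $h$ by at most $k+1$. So $\E[T_k\mathbf 1_{\G_k}]=O(k\Gamma)$ and $\P(\G_k^c)\le\delta2^{-k}$.

With probability at least $1-\delta$ all the $\G_k$ hold, and then the answer is $x_q$. Almost surely some $\G_k$ holds. If $k$ is the first such index, the interleaved algorithm makes at most $2^kT_k$ calls. By independence of the copies, its expected cost is at most
\[
\sum_{k\ge1}2^k\,\E[T_k\mathbf 1_{\G_k}]\prod_{j<k}\P(\G_j^c)=O\Big(\Gamma\sum_{k\ge1}k\,2^{k-k(k-1)/2}\Big)=O(\Gamma).\qedhere
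\]
\end{proof}

\subsection{Optimality of the Query Time}

The following lemma lets us build hard instances with fewer than $n$ points.

\begin{lemma}\label{lem:pad}
Let $c\ge4$. Take finitely many queries on a common dataset of $n_0\ge2$ points, each instance having expansion constant at most $c$. If $n\ge2n_0+1$, the dataset can be enlarged to exactly $n$ points so that each instance keeps its $x_q$, $\rho$ and $\Delta$ and has expansion constant at most $c$. The distances to the new points are the same for all the queries.
\end{lemma}

\begin{proof}
Let $D$ bound the diameters of all the instances. Regard an instance, including its query, as block $0$. Since $n+1\ge2(n_0+1)$, there are integers $n_0+1=t_0<\dots<t_L=n+1$ with $2\le t_k/t_{k-1}\le4$. For $k\ge1$, let block $k$ consist of $t_k-t_{k-1}$ equally spaced points on a segment of length $D$. Place its points at distance $4^kD$ from all points of earlier blocks. This is a metric, because in any triangle that meets more than one block the two longest sides are equal.

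If $t<2D$, a ball of radius $2t$ stays in the block of its center, and equally spaced points have expansion constant at most $3$. If $t\ge2D$, a ball of radius $t$ is either one whole block or the union of blocks $0,\dots,k$ for some $k$. Doubling $t$ passes at most one of the values $4^jD$. So it multiplies the size of the ball by at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
With $\A=\{\rho_0,\Delta_0\}$ we have $\ell(\rho_0)=\ell(\Delta_0)=\log(4000/\delta)$. Since $h$ is decreasing, $H\le c^2h(\rho_0)+c\,h(\Delta_0)$. The upper bound now follows from Theorem~\ref{thm:main}(b).

For the lower bound it suffices to treat the three terms of $\Psi$ separately. We may assume that the expected cost is finite on every instance. Let $b=\lfloor c/2\rfloor\ge3$. Then $b+3\le c$ and $2(b^2+b)+1\le c^2\le n$. Each family below has a single dataset, which we enlarge to $n$ points by Lemma~\ref{lem:pad}. Calls within the dataset, and calls to the added points, have the same law for all queries of a family.

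\emph{The term $c\Delta_0^{-2}\log(1/\delta)$.} Take $b$ points at mutual distance $3\rho_0$. The base query is at distance $3\rho_0$ from one point $x_1$ and at distance $3\rho_0+\Delta_0$ from the others. For each $x\ne x_1$, an alternative query changes only $d_x$, to $3\rho_0-\Delta_0$. All distances lie in $[2\rho_0,4\rho_0]$, so these are metrics. Each has $b+1\le c$ points and gap $\Delta_0$, so the enlarged instances belong to the class.

The output is $x_1$ with probability at least $1-\delta$ under the base query, and at most $\delta$ under each alternative. By Lemma~\ref{ext:kl}, under the base query each $x\ne x_1$ is sampled $\Omega(\Delta_0^{-2}\log(1/\delta))$ times in expectation. There are $b-1=\Omega(c)$ such points.

\emph{The term $c^2\rho_0^{-2}\log(1/\delta)$.} We now measure distances in units of $\rho_0$. The \emph{star} has $b$ hub points and $b^2$ leaves. Distinct points are at distance
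\[
6\ \text{ (hub to hub)},\qquad 12\ \text{ (hub to leaf)},\qquad 24\ \text{ (leaf to leaf)}.
\]
This is a metric. The base query is at distance $8$ from one hub point, $9$ from the other hub points, and $18$ from every leaf. For each leaf, an alternative query changes only the distance to that leaf, to $7$. The conditions $|d_x-d_y|\le d(x,y)\le d_x+d_y$ hold in every case. The tightest are $18-8\le12\le7+8$ and $24\le7+18$. Each query has gap $1$ and second distance at least $8$.

To bound the expansion constant, let $t_z$ be $6$, $9$ or $12$ according as $z$ is a hub point, the query or a leaf. If $t<t_z$, then $B(z,2t)$ contains at most one leaf, and so at most $b+2$ points. If $t\ge t_z$, then $B(z,t)$ contains all $b$ hub points, while the whole space has $b^2+b+1\le b(b+2)$ points. So the expansion constant is at most $b+2$, with or without the query.

Each alternative has a different nearest neighbor from the base query. By Lemma~\ref{ext:kl}, under the base query each of the $b^2$ leaves is sampled $\Omega(\rho_0^{-2}\log(1/\delta))$ times in expectation.

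\emph{The term $c^2\log_cn$.} We keep the same units. Let $Z_k$ be the set of words of length $k$ whose letters are points of the star. If two words first differ at position $j$, their distance is $8^{k-j}$ times the distance between their $j$-th letters. Thus $Z_k$ is a star scaled by $8^{k-1}$, with each point replaced by a copy of $Z_{k-1}$. Each copy has diameter at most $3\cdot8^{k-1}$, and different copies are at distance at least $6\cdot8^{k-1}$. So $Z_k$ is a metric space.

If $t<3\cdot8^{k-1}$, a ball of radius $2t$ stays in one copy. Otherwise the balls of radii $t$ and $2t$ are unions of whole copies, and the ratio of their sizes is the corresponding ratio in the star. By induction, $Z_k$ has expansion constant at most $b+2$. Take the largest $k$ with $2(b^2+b)^k+1\le n$. Then $k\ge1$ and $n\le2(b^2+b)^{k+1}\le c^{4k}$, so $k\ge\frac14\log_cn$.

Draw $x$ uniformly from the words that consist only of leaves. Place $q$ at distance $1$ from $x$ and at distance $d(x,y)$ from every other word $y$. The nearest neighbor is $x$, and all other words are at distance at least $6$. Compare any ball with the corresponding ball of $Z_k$, taking the center $x$ in place of $q$. It has at least as many points, and at most one more. So the expansion constant is at most $b+3\le c$.

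Let $N_j$ count the calls $\Q(q,y)$ in which $y$ first differs from $x$ at position $j$. Fix $j$. Condition on the random bits of the algorithm, on the noise sequence, and on all letters of $x$ except $x_j$. Treat the output as one last call, and say that a call \emph{tries} the letter $y_j$ if $y$ agrees with $x$ before position $j$. A call that tries a letter other than $x_j$ has mean $12\cdot8^{k-j}$ or $24\cdot8^{k-j}$, according as that letter is a hub point or a leaf.

Consider the reference run in which every call that tries a letter is answered by this rule, and all other calls are answered truthfully. It does not depend on $x_j$, and the true run agrees with it until $x_j$ is first tried. With probability at least $1/2$, the letter $x_j$ is not among the first $\lfloor b^2/2\rfloor$ distinct letters tried in the reference run. In that case a correct output forces $N_j\ge\lfloor b^2/2\rfloor$. Removing the conditioning,
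\[
\P\big(N_j\ge\lfloor b^2/2\rfloor\big)\ge\tfrac12-\delta\ge\tfrac14 .
\]
The $N_j$ count disjoint sets of calls. So the expected cost, averaged over $x$, is at least $k\lfloor b^2/2\rfloor/4=\Omega(c^2\log_cn)$.
\end{proof}

\subsection{Extension to Cover Trees}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
A cover tree has nested levels $C_j\subset C_{j-1}$, equal to a single root for large $j$ and to $\X$ for small $j$. Distinct points of $C_j$ are more than $2^j$ apart, and each point of $C_{j-1}$ has a parent in $C_j$ within distance $2^j$. The \emph{$j$-cell} with center $u\in C_j$ is the set of points whose ancestor at level $j$ is $u$. It contains $u$ and lies in $B(u,2^{j+1})$. We change two lines of Algorithm~\ref{alg:search}.

\emph{Line 7.} Let $r=r_i$ and choose $j$ with $r/2<2^{j+1}\le r$. Let $U$ be the set of centers of the $j$-cells that meet $V$. For each $u\in U$, average $\lceil32(\ell(r)+\log(2|U|))/r^2\rceil$ fresh calls to $\Q(q,u)$. The new $V$ is the union of the cells whose average is at most $9r/4$. If it is empty, halt with an arbitrary answer.

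\emph{Line 3.} In the first phase, or if exactly one cell was kept, let $j'$ be the lowest level at which $V$ is a single cell, and set $i\gets\min\{i,\lceil\log_\theta2^{j'+1}\rceil\}$. Otherwise leave $i$ unchanged.

In one execution of line 7, all averages are within $r/4$ of their means except with probability $e^{-\ell(r)}$. We add this requirement to $\G$. By \eqref{eq:budget}, the failure probability grows by at most $0.032\delta$.

We now verify Lemma~\ref{lem:invariants} by induction. A point with $d_x\le r$ lies in the old $V$ by (I1). Its center is within $2r$ of $q$, so its cell is kept. The point $x_q$ is of this kind, since \texttt{Find-Closer} has just returned a point within $r$ of $q$. This gives (I1) and the claim about line 8.

A kept center is within $5r/2$ of $q$, so the new $V$ lies in $B(q,7r/2)$. This gives (I2) when line 3 leaves $i$ unchanged. When line 3 changes $i$, we have $\diam V\le2^{j'+2}\le2r_i$, and (I2) follows from $x_q\in V$.

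If several cells were kept, their centers give $\diam V>2^j>r/4$. Otherwise $V$ contains two centers of level $j'-1$, so $\diam V>2^{j'-1}>r_i/(4\theta)>r_i/5$. This gives (I3).

The proof of Theorem~\ref{thm:main} used the sketch only through Lemma~\ref{lem:invariants}. It therefore bounds all calls except those in the new line 7. That line follows a phase of radius $\theta r\ge d_*$, whose index lies in $I$. So the old $V$ lies in $B(q,7\theta r/2)$, and $U\subset B(q,5r)$. The balls $B(u,r/8)$, $u\in U$, are disjoint, and all of them lie in $B(u',2^7\cdot r/8)$ for any $u'\in U$. Taking the $u'$ whose small ball has the fewest points of $\Y$ gives $|U|\le c^7$.

One execution of line 7 thus costs $O(c^7(1+h(r)\log c))$. Summing over $I$ by Lemma~\ref{lem:geometry} and \eqref{eq:h} gives $O(c^8\log n+c^7\log(c)\,h(\rho))$, which completes the proof.
\end{proof}

\section{External Results Used in Proofs}

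\begin{lemma}[Consequence of {\cite[Lemma 1]{KCG16}}]\label{ext:kl}
Consider two bandit models with Gaussian arms of unit variance, which differ only in that the mean of one arm is shifted by $u$. Suppose an algorithm halts almost surely under both. Suppose also that some output has probability at least $1-\delta$ under the first model and at most $\delta$ under the second, where $\delta\le1/4$. Then under the first model the expected number of pulls of that arm is at least $2u^{-2}\log(1/(2.4\delta))=\Omega(u^{-2}\log(1/\delta))$.
\end{lemma}

The doubling constant of a metric space is the least $\lambda\ge2$ such that every ball can be covered by $\lambda$ balls of half the radius. The next result is used only for the second sentence of Lemma~\ref{lem:sketch}.

\begin{lemma}[\cite{GKL03,HM06}]\label{ext:spanner}
A finite metric space with expansion constant $c_0$ has doubling constant $c_0^{O(1)}$. For every $n$-point metric $d'$ with doubling constant $\lambda$, one can compute a weighted graph on its points, with $\lambda^{O(1)}n$ edges, whose shortest-path metric lies between $d'$ and $1.04\,d'$.
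\end{lemma}

\end{document}
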